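\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Horizon-Free Dimension Reduction for LSTD($\lambda$)\\ and the Price of Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

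\begin{document}
\maketitle

\begin{abstract}
Random projections make LSTD($\lambda$) affordable in high dimension, but the known guarantees multiply the compression error by a power of the effective horizon $h=(1-\lambda\gamma)/(1-\gamma)$. We determine when this factor is necessary. For every Markov chain and every feature map of norm at most one, we construct $d$ reward-independent features on which $l_2$-regularized LSTD($\lambda$) has error at most $\norm{\alpha}_2/\sqrt{d+1}$ for every realizable value function with parameter $\alpha$. The bound involves no horizon, mixing time, original dimension or eigenvalue, and its constant cannot be improved even by orthogonal projection. The construction also removes the horizon from the misspecification error and extends to off-policy sampling. In the realizable on-policy case, such features can be learned from reward-free transitions within the memory that random projections use. Two lower bounds show that both ingredients are needed. Features chosen without looking at the dynamics, including random projections, must be $\Omega(h)$ times as numerous. Without regularization, there is a chain on which $\Omega(h)$ features are needed to match what three features achieve with it.
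\end{abstract}

\section{Introduction}

Estimating the value function of a fixed policy is a basic step in reinforcement learning (RL), and temporal difference (TD) methods with linear features are its standard tool. Least-squares TD with eligibility traces, LSTD($\lambda$) \cite{bradtke,boyan}, uses its data efficiently, but with $D$ features it maintains a $D\times D$ matrix. When $D$ is large, one would like to replace the features by $d\ll D$ new ones and lose as little accuracy as possible.

Ghavamzadeh et al.\ \cite{ghavamzadeh} did this with a Gaussian random projection, and Li, Xia and Zhang \cite{li} added eligibility traces to obtain LSTD($\lambda$)-RP. Suppose that the feature vectors have norm at most one, and let $\Phi\alpha$ be the best approximation of the value function $V$ by the original features. Up to logarithmic factors, the approximation error bound of \cite[Theorem 5 and Remark 2]{li} is
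\begin{equation}
\label{eq:old}
\sqrt{h}\,\Big(\norm{V-\Phi\alpha}_\mu+\frac{\norm{\alpha}_2}{\sqrt d}\Big),
\qquad h=\frac{1-\lambda\gamma}{1-\gamma}.
\end{equation}
The expression in parentheses is what regression on the projected features would achieve. The factor $\sqrt h$ is the bootstrapping penalty of Tsitsiklis and Van Roy \cite{tvr}. It survives even when $V=\Phi\alpha$, because compression turns a realizable problem into a misspecified one. Experiments confirm that projecting the features can cause a large bias \cite{pan}.

Other work has studied low-rank truncation of LSTD \cite{gehring} and its asymptotic risk with random features \cite{brellmann}. For a \emph{given} set of features, the penalty is known to be unavoidable from one-step data, and off-policy it can be infinite \cite{mou,amortila,kolter}. An $l_2$ penalty alone does not cure the off-policy problem \cite{manek}. This leaves the choice of features. Krylov bases \cite{petrik} are built for one reward. Invariant subspaces of the transition operator make TD stable \cite{parr,ghosh}, but a small invariant subspace need not approximate a prescribed class of value functions. Le Lan et al.\ \cite{lelan} formulate the problem of finding the best reward-independent features for TD, and they observe that neither singular vectors nor invariant subspaces solve it. None of these works gives a compression guarantee that is uniform in the horizon.

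In this paper we show that bootstrapping need not cost any additional features, and we identify what makes it costly for random projections. The contributions are of two kinds.

\emph{Algorithm}: We define new features by a Stein equation with soft thresholding. For $\lambda=0$ they are expected eligibility traces of projected features, with a matrix in place of the scalar decay. We then give an algorithm, LSTD($\lambda$)-ST, that learns a $d\times D$ projection of this kind without observing rewards. It uses $O(dD)$ memory and $O(dD)$ amortized time per transition.

\emph{Theoretical Analysis}: Error bounds based on the contraction of the projected Bellman operator inherit its modulus $1-1/h$. We replace the contraction by a Lyapunov inequality and prove that it always has a solution of low rank. This leads to the following conclusions.
\begin{enumerate}[1)]
\item With $d$ of the new features and an $l_2$ penalty, the approximation error is at most
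\[
2\norm{V-\Phi\alpha}_\mu+\frac{\norm{\alpha}_2}{\sqrt{d+1}}
\]
for every reward and every $\alpha$ (Theorem \ref{thm:approx}). The second term equals the worst-case Kolmogorov width, so it is exactly optimal. Off-policy, only this term changes, by the square root of the concentrability coefficient, and the expected TD update is stable. On a finite ergodic chain, one set of $d+1$ features serves all discount factors at once (Corollary \ref{cor:on}).
\item The learned projection has a finite sample bound in which the horizon does not multiply the compression error (Theorem \ref{thm:total}).
\item If the features are chosen without knowledge of the dynamics, the worst-case realizable error is of order $\norm{\alpha}_2\min\{1,\sqrt{h/d}\}$, with or without a penalty (Theorem \ref{thm:oblivious}). Thus the second term of (\ref{eq:old}) is tight for LSTD($\lambda$)-RP.
\item Without a penalty, no choice of features gives a horizon-free bound of the form in 1) on general state spaces (Theorem \ref{thm:noridge}).
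\end{enumerate}

\section{Background}

This section fixes notation and recalls the algorithms that we compare. For a probability measure $\mu$ on a state space $\cX$, we write $\ip{\cdot}{\cdot}_\mu$ and $\norm{\cdot}_\mu$ for the inner product and norm of the real space $L^2(\mu)$. A star denotes the adjoint. For operators, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_\HS$ is the Hilbert--Schmidt (Frobenius) norm, and $\preceq$ is the semidefinite order. If $Y$ is self-adjoint, $Y_+$ is its positive part.

\subsection{Value Functions}

A fixed policy induces a Markov kernel $P$ on $\cX$, which may be infinite. For a reward $r$ with $|r|\le R_{\max}$ and a discount factor $\gamma\in(0,1)$, the value function is $V=(I-\gamma P)^{-1}r$. The original features are $\phi:\cX\to\R^D$. Throughout the paper they are scaled so that
\[
\sup\nolimits_x\norm{\phi(x)}_2\le1 .
\]
Let $\Phi:\R^D\to L^2(\mu)$ map $\alpha$ to $\phi(\cdot)^T\alpha$, and let $\cF$ be its range. With this scaling, $\norm{\alpha}_2$ plays the role of the quantity $m(\Phi\alpha)$ of \cite{ghavamzadeh,li}. New features $\psi:\cX\to\R^d$ define $\Psi$ and its range $\cG$ in the same way. The orthogonal projections onto these spaces are $\Pi_\cF$ and $\Pi_\cG$.

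Errors are measured under $\mu$, and updates are made at states drawn from a distribution $\nu$. The \emph{on-policy} case is the one in which $\nu=\mu$ is stationary. Our main theorem needs less.

\begin{assumption}
\label{as:cover}
We have $\gamma\mu P\le\mu$, and $\nu$ has a bounded density $w$ with respect to $\mu$ that satisfies $w\ge1/c$.
\end{assumption}

The first condition holds for a stationary distribution and for any discounted occupancy measure of the policy. The number $c$ is the concentrability coefficient, and $c=1$ on-policy. The upper bound on $w$ is automatic when $\cX$ is finite and $\mu$ has full support, and it enters none of our bounds.

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})}

For $\lambda\in[0,1]$, the multi-step Bellman operator $T^\lambda$ satisfies
\[
T^\lambda f-f=L(V-f),\qquad
L=(I-\gamma P)(I-\lambda\gamma P)^{-1}=I-P_\lambda ,
\]
where $P_\lambda=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}$. On-policy, $\norm{P_\lambda}\le1-1/h$, so that
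\begin{equation}
\label{eq:coercive}
\ip{Lf}{f}_\mu\ge\norm{f}_\mu^2/h .
\end{equation}
LSTD($\lambda$) with features $\psi$ and $l_2$ penalty $\rho\ge0$ estimates the function $V_\psi=\Psi\beta$ defined by $\E_\nu[\psi\,(T^\lambda V_\psi-V_\psi)]=\rho\beta$, that is,
\begin{equation}
\label{eq:fixed}
\Psi^*wL(V-\Psi\beta)=\rho\beta .
\end{equation}
This is also the equilibrium of the expected TD($\lambda$) update with weight decay,
\begin{equation}
\label{eq:flow}
\dot\beta=\Psi^*wL(V-\Psi\beta)-\rho\beta .
\end{equation}
Neither equation corrects for the mismatch between $\nu$ and $\mu$.

In the on-policy case we put
\[
F=\Phi^*\Phi,\qquad A=\Phi^*L\Phi,\qquad b=\Phi^*LV .
\]
The unregularized solution on all $D$ features is $V_\cF=\Phi\alpha_\cF$, where $\alpha_\cF$ is any solution of $A\alpha_\cF=b$. It equals $V$ whenever $V\in\cF$. A block of $n$ transitions $(X_i,X_i')$ with eligibility traces $z_i$ gives the usual estimates
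\begin{equation}
\label{eq:estimates}
\begin{gathered}
F_n=\frac1n\sum_i\phi(X_i)\phi(X_i)^T,\qquad \hat b=\frac1n\sum_iz_ir(X_i),\\
\hat A=\frac1n\sum_iz_i\big(\phi(X_i)-\gamma\phi(X_i')\big)^T .
\end{gathered}
\end{equation}
Along a trajectory, $z_i=\lambda\gamma z_{i-1}+\phi(X_i)$. For $\lambda=0$ the transitions may also be independent.

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})-RP}

The algorithm of \cite{li} is on-policy and takes $\rho=0$ and $\psi=H\phi$, where $H\in\R^{d\times D}$ has independent $\mathcal N(0,1/d)$ entries. The variable $(H\phi(x))^TH\alpha$ has mean $\phi(x)^T\alpha$ and variance at most $2\norm{\alpha}_2^2/d$. Together with Fact \ref{fact:tvr} in Appendix A, this gives
\begin{equation}
\label{eq:rp}
\E\norm{V-V_\psi}_\mu^2\le\frac{2h}{d}\norm{\alpha}_2^2\qquad\text{when }V=\Phi\alpha .
\end{equation}

\section{Algorithm}

We first introduce the equation that defines the new features. Then we show how to solve it from data.

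\subsection{The Soft-Thresholded Stein Equation}

If we could test the Bellman error against functions of our choice, then on-policy the test functions $(L^*)^{-1}\Psi$ would return $\Pi_\cG V$. The difficulty is that TD uses the same features to represent the value function and to test the error. However, for $\rho>0$ the solution of (\ref{eq:fixed}) depends on the kernel $C=\Psi\Psi^*$ and not only on its range. We use this freedom to make $CL+L^*C$ dominate $\Phi\Phi^*$ up to a small multiple of the identity. The next lemma provides such a kernel with low rank. Its proof is in Appendix B.

\begin{lemma}
\label{lem:stein}
Let $N$ and $S$ be operators on a real Hilbert space with $\norm{N}<1$, $S\succeq0$ and $\tr S\le1$. Let $d\ge1$ and $a=1/(d+1)$. The equation
\begin{equation}
\label{eq:stein}
\Sigma=\big(S+N^*\Sigma N-aI\big)_+
\end{equation}
has a unique positive semidefinite Hilbert--Schmidt solution. If $y_i$ are the eigenvalues of $Y=S+N^*\Sigma N$, then
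\begin{gather}
S-aI\ \preceq\ \Sigma-N^*\Sigma N\ \preceq\ S,\label{eq:order}\\
\sum\nolimits_i\min\{y_i,a\}+(1-\norm{N}^2)\tr\Sigma\le1 .\label{eq:count}
\end{gather}
In particular, $\rank\Sigma\le d$.
\end{lemma}

The rank does not depend on how close $\norm{N}$ is to one. The usual low-rank estimates for Lyapunov equations \cite{penzl,beckermann} converge much faster in $d$, but they depend on the spectrum or the condition number.

The lemma draws on older ideas. Shrinking eigenvalues and charging the loss to the trace is the argument behind Frequent Directions \cite{fd}. The commutative form of (\ref{eq:stein}) underlies Garsia's proof of the maximal ergodic theorem \cite{garsia}, a theorem that Yeadon extended to operators \cite{yeadon}. Complementarity problems for the Stein map are studied in \cite{gowda}.

\medskip
\noindent\emph{Remark 1}: On-policy and for $\lambda=0$, our features are given by $\Psi\Psi^*=\Sigma$ with $N=\gamma P$ and $S=\Phi\Phi^*$. The upper bound in (\ref{eq:order}) implies that $\Psi=\Phi H^T+\gamma P^*\Psi O^T$ for matrices $H$ and $O$ with $\norm{[H,\,O]}\le1$. Since $P^*$ is the time-reversed kernel, along a stationary trajectory
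\[
\psi(x)=\E[\zeta_t\mid X_t=x],\qquad \zeta_t=\gamma O\zeta_{t-1}+H\phi(X_t).
\]
So the features are expected eligibility traces \cite{vanhasselt} of the projected features $H\phi$, with the matrix $O$ in the place of the trace parameter.

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})-ST Algorithm}

Algorithm \ref{alg:st}, \emph{LSTD with Soft-Thresholded Projections}, solves (\ref{eq:stein}) in the parameter space from on-policy data. It takes an accuracy parameter $\epsilon\in(0,1/3]$ and sets
\begin{equation}
\label{eq:params}
a=\frac1{d+1},\qquad \tau=\frac{\epsilon a^2}{18},\qquad g=\frac{\epsilon\tau}{2},\qquad K=\Big\lceil\frac{12}{ag^2}\Big\rceil .
\end{equation}
The source term is switched on gradually, which keeps the rank of every iterate small.

\begin{algorithm}[ht]
\caption{LSTD($\lambda$)-ST}
\label{alg:st}
Run Frequent Directions (Fact \ref{fact:fd}) on a block of states to get $\hat F\succeq0$ of rank at most $d$ with $\hat F\preceq F_n\preceq\hat F+aI$\;
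$W\leftarrow\hat F+aI$, \ $\Sigma_0\leftarrow0$\;
\For{$k=1,\dots,K$}{
Let $\hat A_k$ be the estimate of $A$ from a block of reward-free transitions\;
$N_k\leftarrow I-\tau W^{-1/2}(\hat A_k+2\epsilon I)W^{-1/2}$\;
$\Sigma_k\leftarrow\big(\frac kK\hat F+N_k^T\Sigma_{k-1}N_k-aI\big)_+$\;
}
Keep the $d$ largest eigenvalues of $\Sigma_K$ and call the result $\hat\Sigma$\;
Choose $H\in\R^{d\times D}$ with $H^TH=\tau W^{-1/2}\hat\Sigma W^{-1/2}$, and set $\psi=H\phi$\;
Given a block with rewards and its estimates $\hat A,\hat b$, return $\hat V=\Psi\hat\beta$, where $\hat\beta=(H\hat AH^T+2\epsilon HH^T+3aI)^{-1}H\hat b$\;
\end{algorithm}

Lines 1--8 do not use rewards, so one projection serves every reward. Line 9 is LSTD($\lambda$) on the features $\psi$ with a quadratic penalty, which a linear change of coordinates turns into the ordinary $l_2$ penalty.

No $D\times D$ matrix has to be formed. Theorem \ref{thm:total} shows that $\Sigma_k=U_kU_k^T$ with $O(d)$ columns in $U_k$. The product $\hat A_k^TW^{-1/2}U_{k-1}$ is accumulated in $O(dD)$ time per transition, and line 6 is a thin singular value decomposition that costs $O(d^2D)$ per block. For $d\le D$ and blocks of length at least $d$, the memory and the amortized time per transition are therefore $O(dD)$, as for LSTD($\lambda$)-RP. The number of blocks is polynomial in $d$ and $1/\epsilon$. It is large, and we have not tried to optimize it.

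\section{Theoretical Analysis}

We first bound the approximation error of the new features, and then the total error of Algorithm \ref{alg:st}. The last two subsections show that knowledge of the dynamics and regularization are each necessary.

\subsection{Approximation Error Bound}

The following theorem is our main result. Its proof, in Appendix C, converts Lemma \ref{lem:stein} into a Lyapunov inequality and pairs (\ref{eq:fixed}) with the error.

\begin{theorem}
\label{thm:approx}
Let Assumption \ref{as:cover} hold, let $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $d\ge1$, and put $\kappa=c/(d+1)$. There is a feature map $\psi$ with at most $d$ coordinates, independent of the reward, such that the following statements hold for every reward and every $\alpha\in\R^D$.
\begin{enumerate}[(a)]
\item For $\rho>\kappa/2$, Equation (\ref{eq:fixed}) has a unique solution, and every solution of (\ref{eq:flow}) satisfies
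\[
\norm{\Psi\beta(t)-V_\psi}_\mu\le e^{-(\rho-\kappa/2)t}\norm{\Psi\beta(0)-V_\psi}_\mu .
\]
\item For $\rho=\kappa$,
\begin{equation}
\label{eq:main}
\norm{V_\psi-\Phi\alpha}_\mu^2\le\norm{V-\Phi\alpha}_\mu^2+\frac{c}{d+1}\norm{\alpha}_2^2 .
\end{equation}
\item For $\rho=\kappa/(2\eta)$ with $\eta\in(0,1)$,
\begin{equation}
\label{eq:oracle}
\norm{V-V_\psi}_\mu\le\frac{\norm{V-\Phi\alpha}_\mu}{1-\eta}+\sqrt{\frac{c}{4\eta(1-\eta)(d+1)}}\;\norm{\alpha}_2 .
\end{equation}
\end{enumerate}
\end{theorem}

We draw three conclusions.
\begin{enumerate}[1)]
\item The factor $\sqrt h$ has disappeared from both terms of (\ref{eq:old}). The choice $\eta=1/2$ gives the bound stated in the introduction. Smaller $\eta$ brings the coefficient of the misspecification error arbitrarily close to one.
\item On-policy, the realizable bound $\norm{\alpha}_2/\sqrt{d+1}$ is exactly optimal for every $d$, $\gamma$ and $\lambda$. Take $d+1$ states, uniform $\mu$ and one-hot features. For any space $\cG$ of dimension at most $d$, there is a unit vector $\alpha$ with $\Phi\alpha\perp\cG$. Every element of $\cG$ is then at distance at least $1/\sqrt{d+1}$ from $V=\Phi\alpha$.
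\item Off-policy TD with arbitrary features can diverge \cite{baird}, and its fixed point can be arbitrarily poor \cite{kolter}. On the new features the expected update is stable and the fixed point is accurate, at the price of $c$ times as many features.
\end{enumerate}

The features of Theorem \ref{thm:approx} depend on the dynamics and may lie outside $\cF$. Part (a) of the next corollary shows that a linear projection of the original features suffices to reproduce full LSTD($\lambda$). Part (b) lets the horizon tend to infinity. The proof is in Appendix D.

\begin{corollary}
\label{cor:on}
Consider the on-policy case with $\rho=1/(d+1)$.
\begin{enumerate}[(a)]
\item There is a reward-independent matrix $H\in\R^{d\times D}$ such that $\psi=H\phi$ satisfies $\norm{V_\psi-V_\cF}_\mu\le\norm{\alpha_\cF}_2/\sqrt{d+1}$ for every reward.
\item Let the chain be finite, irreducible and aperiodic, and let $\lambda=0$. There are at most $d$ features, depending only on $P$ and $\phi$, which together with an unpenalized constant feature satisfy (\ref{eq:main}) for every reward and every $\gamma\in(0,1)$.
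\end{enumerate}
\end{corollary}

\subsection{Total Error Bound}

We state the guarantee for Algorithm \ref{alg:st} in terms of the accuracy of the estimates (\ref{eq:estimates}), so that it applies to any on-policy sampling scheme. The proof, in Appendix E, shows that the iterates track the solution of (\ref{eq:stein}), and then treats the compression error and the sampling error separately.

\begin{theorem}
\label{thm:total}
Consider the on-policy case. Suppose that the matrices $F_n-F$, $\hat A-A$ and $\hat A_k-A$ have norm at most $\epsilon$, that $\norm{\hat b-b}_2\le\epsilon R_{\max}$, and that $\norm{\hat A_k-\hat A_1}\le1/K$, for all $k\le K$. Then every $\Sigma_k$ has rank at most $4(d+1)/3$, and
\begin{equation}
\label{eq:total}
\norm{V-\hat V}_\mu\le\norm{V-V_\cF}_\mu+\sqrt{\frac3{d+1}}\,\norm{\alpha_\cF}_2+\sqrt{h\epsilon}\,\Big(5\norm{\alpha_\cF}_2+\frac{R_{\max}}2\Big).
\end{equation}
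\end{theorem}

The first term is the approximation error of uncompressed LSTD($\lambda$), and it vanishes when $V\in\cF$.

For a concrete rate, take $\lambda=0$, where $h$ is largest. Use one block of $n$ independent transitions for all of lines 1--8 and another for line 9. By Fact \ref{fact:conc}, the hypotheses hold with probability at least $1-\delta$ for
\[
\epsilon=2\big(1+\sqrt{2\log(4/\delta)}\big)/\sqrt n ,
\]
provided that this number is at most $1/3$. Thus $n=O(h^2d^2\log(4/\delta))$ transitions bring the last term of (\ref{eq:total}) down to $O((\norm{\alpha_\cF}_2+R_{\max})/\sqrt d)$. The horizon affects the amount of data, and the number of features is independent of it. Unlike the estimation error bound of \cite{li}, the result does not involve the smallest eigenvalue of $F$.

\medskip
\noindent\emph{Remark 2}: If the data cannot be read again, fresh blocks of $O(K^2\log(K/\delta))$ independent transitions give $\norm{\hat A_k-A}\le1/(2K)$ for all $k$ with probability at least $1-\delta$. The algorithm then makes a single pass, and its sample size is still independent of $D$.

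\subsection{Lower Bound for Oblivious Features}

Every regularized on-policy solution $f=\Psi\beta$ satisfies
\begin{equation}
\label{eq:sign}
\ip{T^\lambda f-f}{f}_\mu\ge0 ,
\end{equation}
as we see by pairing (\ref{eq:fixed}) with $\beta$. This remains true if $\rho\beta$ is replaced by a subgradient of any convex penalty that is minimized at zero, such as the $l_1$ norm. The next theorem uses only this property. Its proof is in Appendix F.

\begin{theorem}
\label{thm:oblivious}
For every $d\ge1$ there are a finite set $\cX$ and linearly independent features $\phi$ with the following property. Let $\mu$ be uniform, let $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and let $\cG$ be any random space of functions on $\cX$ of dimension at most $d$. Then there are a symmetric transition matrix with positive entries and a reward, both deterministic, such that $V=\Phi\alpha$, $\norm{V}_\mu=1$, and with probability at least $1/2$ every $f\in\cG$ satisfying (\ref{eq:sign}) has
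\[
\norm{V-f}_\mu\ge\frac12\ge\frac{\norm{\alpha}_2}{27}\min\Big\{1,\sqrt{\frac hd}\Big\}.
\]
\end{theorem}

The law of $\cG$ may depend on $\phi$, $\mu$, $\gamma$ and $\lambda$. The theorem therefore covers all random projections, principal components, and nonlinear features learned from the state distribution alone. We can now compare the number of features needed in the worst case to reach error $\varepsilon\norm{\alpha}_2$ on realizable problems, for small $\varepsilon$.
\begin{enumerate}[1)]
\item For oblivious features it is $\Theta\big(\frac{1-\lambda\gamma}{(1-\gamma)\varepsilon^2}\big)$, by (\ref{eq:rp}) and Theorem \ref{thm:oblivious}. LSTD($\lambda$)-RP is optimal in this class, and eligibility traces reduce the required dimension by exactly the order of their length $1/(1-\lambda\gamma)$.
\item For features that depend on the dynamics it is $\lceil1/\varepsilon^2\rceil-1$, for every $\gamma$ and $\lambda$.
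\end{enumerate}

\subsection{Lower Bound without Regularization}

It is natural to suspect that the penalty in Theorem \ref{thm:approx} is a convenience of the proof. The following example shows that it is essential. Let $(\sigma_t)$ be the stationary Markov chain on $\{-1,1\}$ with $\E[\sigma_{t+1}\mid\sigma_t]=\gamma\sigma_t$. Take the whole history $X_t=(\sigma_t,\sigma_{t-1},\dots)$ as the state, let $\mu$ be its law, and use the single feature $\phi(X_t)=\sigma_t$.

\begin{theorem}
\label{thm:noridge}
On this chain, let $\psi$ be any $d$ features in $L^2(\mu)$, and let $V_\psi$ be the on-policy solution with $\rho=0$. If for some $\Gamma\ge1$ and all bounded rewards
\begin{equation}
\label{eq:weak}
\norm{V-V_\psi}_\mu\le\Gamma\norm{V-\Pi_\cF V}_\mu+\tfrac12\norm{\Pi_\cF V}_\mu ,
\end{equation}
then $d\ge\dfrac{3h}{4(2\Gamma+3)^2}$.
\end{theorem}

Here $\norm{\Phi\alpha}_\mu=|\alpha|$. So Theorem \ref{thm:approx}(c) gives (\ref{eq:weak}) with $\Gamma=2$ using three features and $\rho=1/4$, whatever the horizon. Without the penalty, at least $3h/196$ features are needed.

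The proof is in Appendix G. It views LSTD as an oblique projection \cite{scherrer} and uses the fact that $P^*$ is an isometry, in the spirit of Halmos's proof that the unilateral shift is not quasitriangular \cite{halmos}. The argument needs the infinite state space, and we make no such claim for finite chains.

\section{Conclusion and Future Work}

We have determined the worst-case number of features that LSTD($\lambda$) needs after dimension reduction. Random projections pay a factor of the effective horizon, and so does every other method that ignores the dynamics. Features adapted to the dynamics, used with an $l_2$ penalty, attain the worst-case Kolmogorov width exactly.

Several questions remain. (1) Our off-policy guarantee and our improvement of the misspecification term are population results, since Algorithm \ref{alg:st} is on-policy and stays inside $\cF$. How many samples are needed to learn the general features of Theorem \ref{thm:approx}? (2) Can the number of blocks in Algorithm \ref{alg:st} be made small enough for practical use? (3) What is the best horizon-free rate when the eigenvalues of $F$ decay quickly?

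\section*{Appendix}
\appendix

\section{Preparations}

We use three known facts, and we include their short justifications.

\begin{fact}[\cite{tvr}]
\label{fact:tvr}
On-policy and with $\rho=0$, $\norm{V-V_\psi}_\mu^2\le h\norm{V-\Pi_\cG V}_\mu^2$.
\end{fact}

Indeed, $\Pi_\cG V-V_\psi=\Pi_\cG P_\lambda(V-V_\psi)$. The claim follows from the Pythagorean theorem and $1-(1-1/h)^2\ge1/h$.

\begin{fact}[Frequent Directions \cite{fd}]
\label{fact:fd}
In one pass, with $O(dD)$ memory and $O(dD)$ amortized time per state, one can compute $\hat F\succeq0$ of rank at most $d$ such that $\hat F\preceq F_n\preceq\hat F+\frac{\tr F_n}{d+1}I$.
\end{fact}

The method adds $d$ summands of $F_n$ at a time, subtracts $\delta I$, where $\delta$ is the $(d+1)$-th largest eigenvalue, and takes the positive part. Each such step removes at most $\delta I$ from the matrix and at least $(d+1)\delta$ from its trace.

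\begin{fact}
\label{fact:conc}
The average of $n$ independent copies of a random vector of Euclidean norm at most $B$ is within $B(1+\sqrt{2\log(1/\delta)})/\sqrt n$ of its mean with probability at least $1-\delta$.
\end{fact}

The expected distance is at most $B/\sqrt n$, and McDiarmid's inequality gives the rest. For $\lambda=0$, the summands of $F_n$, $\hat A$ and $\hat b$ have Euclidean norms at most $1$, $2$ and $R_{\max}$.

\section{Proof of Lemma \ref{lem:stein}}

\begin{proof}
Put $\chi(y)=(y-a)_+$. Let $Y,Y'\succeq0$ be Hilbert--Schmidt operators with orthonormal eigenbases $(u_i),(u_j')$ and eigenvalues $(y_i),(y_j')$. Since $\chi$ is $1$-Lipschitz,
\begin{equation}
\label{eq:lip}
\norm{\chi(Y)-\chi(Y')}_\HS^2=\sum_{i,j}\big(\chi(y_i)-\chi(y_j')\big)^2\ip{u_i}{u_j'}^2\le\norm{Y-Y'}_\HS^2 .
\end{equation}
Hence $\Sigma\mapsto\chi(S+N^*\Sigma N)$ is a contraction with modulus $\norm{N}^2$ on the closed cone of positive semidefinite Hilbert--Schmidt operators. It has a unique fixed point $\Sigma$.

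The operator $Y=S+N^*\Sigma N$ is compact, so $\Sigma=\chi(Y)$ has finite rank and $Y$ has finite trace. The eigenvalues of $Y-\Sigma$ are $\min\{y_i,a\}\in[0,a]$, which gives (\ref{eq:order}). Moreover,
\[
\sum_i\min\{y_i,a\}=\tr S+\tr(N^*\Sigma N)-\tr\Sigma\le1-(1-\norm{N}^2)\tr\Sigma ,
\]
which is (\ref{eq:count}). The rank of $\Sigma$ is the number of $y_i$ that exceed $a$. If $\Sigma\ne0$, then (\ref{eq:count}) gives $a\rank\Sigma<1$, so $\rank\Sigma\le d$.
\end{proof}

We will use the lemma through the following inequality. If $\Sigma\succeq0$ and $N=I-\tau M$, then for every vector $y$,
\begin{equation}
\label{eq:identity}
\begin{aligned}
2\tau\ip{\Sigma My}{y}&=\ip{(\Sigma-N^*\Sigma N)y}{y}+\tau^2\ip{\Sigma My}{My}\\
&\ge\ip{(\Sigma-N^*\Sigma N)y}{y}.
\end{aligned}
\end{equation}

\section{Proof of Theorem \ref{thm:approx}}

\begin{proof}
\emph{\textbf{Step 1:} Construct the features.}

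By Jensen's inequality and Assumption \ref{as:cover},
\[
\norm{\gamma Pf}_\mu^2\le\gamma^2\int P(f^2)\,d\mu\le\gamma\norm{f}_\mu^2 .
\]
Therefore $\norm{P_\lambda}\le(1-\lambda)\sqrt\gamma/(1-\lambda\sqrt\gamma)<1$. Regard $w$ as a multiplication operator and put $M=w^{1/2}Lw^{1/2}$. This operator is bounded and satisfies
\[
\ip{My}{y}_\mu\ge c^{-1}(1-\norm{P_\lambda})\norm{y}_\mu^2 .
\]
Hence $N=I-\tau M$ has norm less than one for some small $\tau>0$.

The operator $S=w^{1/2}\Phi\Phi^*w^{1/2}$ has trace $\E_\nu\norm{\phi}_2^2\le1$. Let $\Sigma$ be given by Lemma \ref{lem:stein} for these $N$ and $S$, and put
\[
C=\tau w^{-1/2}\Sigma w^{-1/2}.
\]
This operator is positive semidefinite and has rank at most $d$. So $C=\Psi\Psi^*$ for a feature map $\psi$ with at most $d$ coordinates. The reward has not been used.

\medskip
\noindent\emph{\textbf{Step 2:} Derive a Lyapunov inequality.}

For $e\in L^2(\mu)$ put $y=w^{-1/2}e$. Then
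\[
\ip{CwLe}{e}_\mu=\tau\ip{\Sigma My}{y}_\mu,\qquad
\ip{Sy}{y}_\mu=\norm{\Phi^*e}_2^2,\qquad
\norm{y}_\mu^2\le c\norm{e}_\mu^2 .
\]
By (\ref{eq:identity}) and (\ref{eq:order}),
\begin{equation}
\label{eq:lyap}
2\ip{CwLe}{e}_\mu\ge\norm{\Phi^*e}_2^2-\kappa\norm{e}_\mu^2\qquad\text{for all }e\in L^2(\mu).
\end{equation}

Let $\rho>\kappa/2$, and suppose that $(\Psi^*wL\Psi+\rho I)\beta=0$. Then $f=\Psi\beta$ satisfies $(CwL+\rho I)f=0$. By (\ref{eq:lyap}), $f=0$, and hence $\rho\beta=0$. So (\ref{eq:fixed}) has a unique solution. Along (\ref{eq:flow}), the difference $\Delta=\Psi\beta(t)-V_\psi$ obeys $\dot\Delta=-(CwL+\rho I)\Delta$. Thus $\frac d{dt}\norm{\Delta}_\mu^2\le-(2\rho-\kappa)\norm{\Delta}_\mu^2$, which proves (a).

\medskip
\noindent\emph{\textbf{Step 3:} Bound the error.}

Let $e=V-V_\psi$ and $v=V-\Phi\alpha$. Applying $\Psi$ to (\ref{eq:fixed}) gives
\[
CwLe=\rho V_\psi=\rho(\Phi\alpha+v-e).
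\]
We substitute this in (\ref{eq:lyap}) and rearrange:
\begin{equation}
\label{eq:energy}
(2\rho-\kappa)\norm{e}_\mu^2-2\rho\ip{v}{e}_\mu\le2\rho\,\alpha^T\Phi^*e-\norm{\Phi^*e}_2^2\le\rho^2\norm{\alpha}_2^2 .
\end{equation}
For $\rho=\kappa$ this reads $\norm{e-v}_\mu^2\le\norm{v}_\mu^2+\kappa\norm{\alpha}_2^2$. Since $e-v=\Phi\alpha-V_\psi$, we obtain (b).

For $\rho=\kappa/(2\eta)$, dividing (\ref{eq:energy}) by $2\rho$ gives
\[
(1-\eta)\norm{e}_\mu^2\le\norm{v}_\mu\norm{e}_\mu+\frac{\kappa}{4\eta}\norm{\alpha}_2^2 .
\]
For nonnegative numbers, $x^2\le px+q$ implies $x\le p+\sqrt q$. This proves (c).
\end{proof}

\section{Proof of Corollary \ref{cor:on}}

\begin{proof}
(a) Let $L_\cF$ be the restriction of $\Pi_\cF L$ to $\cF$. It is bounded and satisfies (\ref{eq:coercive}), so the argument of Appendix C applies on the Hilbert space $\cF$ with $M=L_\cF$ and $w=1$. The resulting features lie in $\cF$, so $\psi=H\phi$, where we add zero rows to $H$ if necessary. Since $\Pi_\cF L(V-V_\cF)=0$, we have
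\[
\Psi^*L(V-\Psi\beta)=\Psi^*L_\cF(V_\cF-\Psi\beta).
\]
Now apply (\ref{eq:main}) with $V_\cF$ in the place of $V$ and with $\alpha=\alpha_\cF$.

(b) The constants and the space $\mathcal H_0$ of mean-zero functions are orthogonal, and both are invariant under $P$ and $P^*$. Let $\Phi_0$ correspond to the centered features $\phi-\E_\mu\phi$, and put $S=\Phi_0\Phi_0^*$, so that $\tr S\le1$. Let $\Sigma_\gamma$ solve (\ref{eq:stein}) on $\mathcal H_0$ with $N=\gamma P$. Iterating the upper bound in (\ref{eq:order}) gives
\[
\Sigma_\gamma\preceq\sum_{j\ge0}(P^*)^jSP^j .
\]
The series converges because $P$ has spectral radius less than one on $\mathcal H_0$. Hence $\Sigma_\gamma$ has a limit point $C\succeq0$ as $\gamma\to1$. It has rank at most $d$, and for every $\gamma\in(0,1)$,
\[
C-\gamma^2P^*CP\succeq C-P^*CP\succeq S-aI .
\]
By (\ref{eq:identity}) with $\tau=1$ and $M=I-\gamma P$, inequality (\ref{eq:lyap}) holds on $\mathcal H_0$ for $\Phi_0$ and for every $\gamma$.

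Write $C=\Psi\Psi^*$ and add an unpenalized constant feature. The fixed point equation splits into its constant and mean-zero parts. The first gives $\E_\mu V_\psi=\E_\mu V$. The second gives (\ref{eq:main}) for the centered functions, by Steps 2 and 3 of Appendix C. Adding $(\E_\mu[V-\Phi\alpha])^2$ to both sides completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:total}}

\begin{proof}
\emph{\textbf{Step 1:} Track the solution of (\ref{eq:stein}).}

We have $\tr\hat F\le1$ and $aI\preceq W\preceq2I$. Also $\norm{A}\le2$, and $x^TAx\ge0$ by (\ref{eq:coercive}). Hence $M_k=W^{-1/2}(\hat A_k+2\epsilon I)W^{-1/2}$ satisfies $x^TM_kx\ge\frac\epsilon2\norm{x}_2^2$ and $\norm{M_k}\le3/a$. By (\ref{eq:params}),
\[
\norm{N_k}^2\le1-\tau\epsilon+9\tau^2/a^2=1-g .
\]
For $s\in[0,1]$, let $\Sigma(s)$ and $Y(s)$ be given by Lemma \ref{lem:stein} with $S=s\hat F$ and $N=N_1$. Then $\Sigma(0)=0$. By (\ref{eq:count}) and (\ref{eq:lip}),
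\[
\norm{\Sigma(s)}_\HS\le\tr\Sigma(s)\le\frac1g,\qquad
\norm{\Sigma(s)-\Sigma(s')}_\HS\le\frac{|s-s'|}g .
\]
Put $Y_k=\frac kK\hat F+N_k^T\Sigma_{k-1}N_k$ and $\delta_k=\norm{Y_k-Y(k/K)}_\HS$, with $\delta_0=0$. By (\ref{eq:lip}), $\norm{\Sigma_k-\Sigma(k/K)}_\HS\le\delta_k$. With $s=k/K$,
\[
Y_k-Y(s)=N_k^T\big(\Sigma_{k-1}-\Sigma(s)\big)N_k+\big(N_k^T\Sigma(s)N_k-N_1^T\Sigma(s)N_1\big).
\]
Since $\norm{N_k-N_1}\le\tau/(aK)\le1/K$, we get
\[
\delta_k\le(1-g)\Big(\delta_{k-1}+\frac1{Kg}\Big)+\frac2{Kg}.
\]
By induction, $\delta_k\le3/(Kg^2)\le a/4$.

By Weyl's inequality, the number of eigenvalues of $Y_k$ above $a$ is at most the number of eigenvalues of $Y(k/K)$ above $3a/4$. By (\ref{eq:count}), the latter is at most $4/(3a)$. This proves the rank bound.

As $\Sigma(1)$ has rank at most $d$, we have $\norm{\hat\Sigma-\Sigma_K}\le a/4$, and so $\norm{\hat\Sigma-\Sigma(1)}\le a/2$. Then (\ref{eq:order}) gives
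\[
\hat\Sigma-N_1^T\hat\Sigma N_1\succeq\hat F-2aI=W-3aI .
\]
Write $\tilde A=\hat A_1+2\epsilon I$ and $\kappa=3a$. Applying (\ref{eq:identity}) with $y=W^{1/2}e$ yields
\begin{equation}
\label{eq:lyap2}
2e^TWH^TH\tilde Ae\ge\norm{We}_2^2-\kappa\,e^TWe\qquad\text{for all }e\in\R^D .
\end{equation}

\medskip
\noindent\emph{\textbf{Step 2:} Bound the compression error.}

Write $\alpha=\alpha_\cF$. Both $\tilde A$ and $\hat A+2\epsilon I$ have positive definite symmetric parts. So $\hat\beta$ is well defined, and there is a unique $\beta^\circ$ with
\begin{equation}
\label{eq:ref}
H\tilde Ae=\kappa\beta^\circ,\qquad e=\alpha-H^T\beta^\circ .
\end{equation}
Then $H^TH\tilde Ae=\kappa(\alpha-e)$, and (\ref{eq:lyap2}) gives
\[
\kappa\,e^TWe\le2\kappa\,\alpha^TWe-\norm{We}_2^2\le\kappa^2\norm{\alpha}_2^2 .
\]
Thus $e^TWe\le3a\norm{\alpha}_2^2$. Since $W\succeq aI$ and $F\preceq W+\epsilon I$,
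\begin{equation}
\label{eq:comp}
\norm{e}_2\le\sqrt3\,\norm{\alpha}_2,\qquad
\norm{\Phi e}_\mu\le\big(\sqrt{3a}+\sqrt{3\epsilon}\big)\norm{\alpha}_2 .
\end{equation}

\medskip
\noindent\emph{\textbf{Step 3:} Bound the sampling error.}

Let $\Delta=H^T(\hat\beta-\beta^\circ)$. Subtracting (\ref{eq:ref}) from the equation that defines $\hat\beta$ gives
\[
H\big(\xi-(\hat A+2\epsilon I)\Delta\big)=\kappa(\hat\beta-\beta^\circ),\qquad
\xi=\hat b-\hat A\alpha-2\epsilon\alpha+(\hat A-\hat A_1)e .
\]
Since $b=A\alpha$, we have $\norm{\xi}_2\le\epsilon R_{\max}+(3+2\sqrt3)\epsilon\norm{\alpha}_2$. Pairing the equation with $\hat\beta-\beta^\circ$ and using (\ref{eq:coercive}), we find
\[
\xi^T\Delta\ge\Delta^T(\hat A+2\epsilon I)\Delta\ge\norm{\Phi\Delta}_\mu^2/h+\epsilon\norm{\Delta}_2^2 .
\]
Hence $\norm{\Phi\Delta}_\mu^2\le h\norm{\xi}_2^2/(4\epsilon)$. Finally, $\hat V-V_\cF=\Phi\Delta-\Phi e$. We combine the last bound with (\ref{eq:comp}), and use $h\ge1$ and $\frac32+2\sqrt3<5$, to obtain (\ref{eq:total}).
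\end{proof}

\section{Proof of Theorem \ref{thm:oblivious}}

The chain has two clusters and rarely moves between them. One direction in the feature space gives the cluster correctly, except on a fraction of order $1/h$ of the states. An oblivious space cannot correct these few states, and the resulting one-step noise makes TD shrink its estimate towards zero.

\begin{proof}
\emph{\textbf{Step 1:} Define the instances.}

Let $p=4d+1$ and $\cX=\{1,\dots,p\}\times\{-1,1\}$. With $e_i$ the standard basis of $\R^p$, put
\[
\phi(i,s)=\frac s2\big(e_i+p^{-1/2}\one\big),
\]
so that $\norm{\phi}_2\le1$. For $v\in\R^p$ write $f_v(i,s)=sv_i$. Then $\Phi\alpha=f_v$ with $v=\frac12(I+p^{-1/2}\one\one^T)\alpha$. This matrix has the eigenvalue $(1+\sqrt p)/2$ on $\one$ and the eigenvalue $1/2$ on $\one^\perp$. In particular, the features are linearly independent.

Let $k=\min\{\lceil2p/h\rceil,2d\}$. For a set $J\subset\{1,\dots,p\}$ of size $k$, put $v=\one-2\one_J$ and $V=f_v$, and define
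\[
P(x,y)=\frac{1+\gamma V(x)V(y)}{2p},\qquad r=(1-\gamma^2)V .
\]
The function $V$ takes the values $\pm1$ and has mean zero. So $P$ is a symmetric transition matrix with positive entries, $PV=\gamma V$, and $V$ is the value function of $r$.

The components of $v$ along $\one$ and in $\one^\perp$ have squared norms at most $p$ and $4k$. Since $k\le10d/h+1$, we have $V=\Phi\alpha$ with
\[
\norm{\alpha}_2^2\le4+16k\le180\max\{1,d/h\}.
\]
As $2\sqrt{180}<27$, this proves the second inequality of the theorem.

\medskip
\noindent\emph{\textbf{Step 2:} Show that an oblivious space misses $J$.}

Fix $\cG$ and choose $J$ uniformly at random. The odd part of a function $f$ is $\frac12(f(i,s)-f(i,-s))$, and taking odd parts is an orthogonal projection. Let $\cG'$ be the space of odd parts of elements of $\cG$, and let $\delta$ be the distance from $V$ to $\cG'$ in $L^2(\mu)$. The space
\[
\mathcal E=\{v':f_{v'}\in\cG'\}+\R\one\subset\R^p
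\]
contains $\one$ and has dimension at most $d+1$. With $u=\one_J-\frac kp\one$, we have
\[
\delta^2\ge\frac1p\dist(v,\mathcal E)^2=\frac4p\dist(u,\mathcal E)^2,\qquad
\norm{u}_2^2=\frac{k(p-k)}p\ge\frac k2 .
\]
By permutation symmetry, $\E[uu^T]$ is a multiple of the projection onto $\one^\perp$. Hence
\[
\E\norm{\Pi_{\mathcal E}u}_2^2\le\frac d{p-1}\norm{u}_2^2=\frac14\norm{u}_2^2 .
\]
By Markov's inequality, with probability at least $1/2$ we have $\dist(u,\mathcal E)^2\ge\frac12\norm{u}_2^2$, and so
\begin{equation}
\label{eq:miss}
\delta^2\ge k/p .
\end{equation}
By averaging, there is a fixed $J$ for which (\ref{eq:miss}) holds with probability at least $1/2$ over the random space $\cG$.

\medskip
\noindent\emph{\textbf{Step 3:} Bound the error from below.}

Assume (\ref{eq:miss}), and let $f\in\cG$ satisfy (\ref{eq:sign}). If $k=2d$, then $\norm{V-f}_\mu\ge\delta\ge\sqrt{2/5}>1/2$.

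Otherwise $\delta^2\ge2/h$. The operator $L$ is self-adjoint. It has the eigenvalue $1/h$ on the constants, the eigenvalue $1$ on $\{1,V\}^\perp$, and on $V$ the eigenvalue
\begin{equation}
\label{eq:ell}
\ell=\frac{1-\gamma^2}{1-\lambda\gamma^2}\le\frac2h .
\end{equation}
Write $f=t_0+tV+q$ with $t_0,t\in\R$ and $q\perp\{1,V\}$. Condition (\ref{eq:sign}) becomes
\[
0\le\ip{L(V-f)}{f}_\mu=\ell\,t(1-t)-t_0^2/h-\norm{q}_\mu^2 .
\]
The odd part of $f$ lies in $\cG'$ and differs from $tV$ by the odd part of $q$. Therefore $|t|\delta\le\norm{q}_\mu$, and
\[
\ell t^2\le\delta^2t^2\le\ell\,t(1-t).
\]
It follows that $t\le1/2$, and so $\norm{V-f}_\mu\ge1-t\ge1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:noridge}}

\begin{proof}
\emph{\textbf{Step 1:} Derive an identity for $L^*$.}

The state $X_t$ determines $X_{t-1}$, so $(P^*f)(X_t)=f(X_{t-1})$, and $P^*$ is an isometry of $L^2(\mu)$. For $f\in L^2(\mu)$ put $y=(I-\lambda\gamma P^*)^{-1}f$. Then
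\[
f-L^*f=(1-\lambda)\gamma P^*y,\qquad f-\lambda L^*f=(1-\lambda)y .
\]
Hence $\norm{f-L^*f}_\mu=\gamma\norm{f-\lambda L^*f}_\mu$. Squaring and expanding gives
\begin{equation}
\label{eq:iso}
2\ip{Lf}{f}_\mu=\ell\norm{f}_\mu^2+\theta\norm{L^*f}_\mu^2,\qquad
\theta=\frac{1-\lambda^2\gamma^2}{1-\lambda\gamma^2}\in[1,2],
\end{equation}
where $\ell$ is as in (\ref{eq:ell}). Also $\norm{\phi}_\mu=1$ and $P\phi=\gamma\phi$, so $L\phi=\ell\phi$.

\medskip
\noindent\emph{\textbf{Step 2:} Compute a trace.}

By (\ref{eq:coercive}), the restriction of $\Pi_\cG L$ to $\cG$ is invertible. Let $Z:\cG\to\cG$ be its inverse. Then $V_\psi=QV$ with $Q=Z\Pi_\cG L$. Define the self-adjoint operator
\[
B=Z+Z^*-\ell Z^*Z\qquad\text{on }\cG .
\]
For $u\in\cG$ and $f=Zu$, we have $u=\Pi_\cG Lf$. So (\ref{eq:iso}) gives
\[
\ip{Bu}{u}_\mu=2\ip{Lf}{f}_\mu-\ell\norm{f}_\mu^2\ge0 ,
\]
and thus $B\succeq0$. Next take $f=Z^*u$. Then $\Pi_\cG L^*f=u$ and $L^*f=Q^*u$, so (\ref{eq:iso}) gives
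\[
\ip{(Z+Z^*-\ell ZZ^*)u}{u}_\mu=\theta\norm{Q^*u}_\mu^2 .
\]
We sum this over an orthonormal basis of $\cG$. Since $\cG$ has finite dimension, $\tr ZZ^*=\tr Z^*Z$, and therefore
\[
\norm{B}\le\tr B\le2d\norm{Q}^2 .
\]

\medskip
\noindent\emph{\textbf{Step 3:} Apply the bound to $V=\phi$.}

With $u=\Pi_\cG\phi$ we have $Q\phi=\ell Zu$ and $\norm{u}_\mu\le1$. Hence
\[
1-\norm{\phi-Q\phi}_\mu^2=2\ip{\phi}{Q\phi}_\mu-\norm{Q\phi}_\mu^2=\ell\ip{Bu}{u}_\mu\le\frac{4d\norm{Q}^2}{h}.
\]
Every bounded function is the value function of a bounded reward, and bounded functions are dense in $L^2(\mu)$. So (\ref{eq:weak}) implies both $\norm{\phi-Q\phi}_\mu\le1/2$ and $\norm{Q}\le\Gamma+3/2$. The last display then gives $\frac34\le d(2\Gamma+3)^2/h$, as claimed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amortila} P.~Amortila, N.~Jiang and C.~Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. In \emph{ICML}, 2023. arXiv:2307.13332.

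\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem{beckermann} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM Journal on Matrix Analysis and Applications}, 38, 2017.

\bibitem{boyan} J.~A. Boyan. Technical update: Least-squares temporal difference learning. \emph{Machine Learning}, 49, 2002.

\bibitem{bradtke} S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 1996.

\bibitem{brellmann} D.~Brellmann, E.~Berthier, D.~Filliat and G.~Frehse. On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518, 2023.

\bibitem{garsia} A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. \emph{Journal of Mathematics and Mechanics}, 14, 1965.

\bibitem{gehring} C.~Gehring, Y.~Pan and M.~White. Incremental truncated LSTD. In \emph{IJCAI}, 2016.

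\bibitem{fd} M.~Ghashami, E.~Liberty, J.~M. Phillips and D.~P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem{ghavamzadeh} M.~Ghavamzadeh, A.~Lazaric, O.-A. Maillard and R.~Munos. LSTD with random projections. In \emph{NIPS}, 2010.

\bibitem{ghosh} D.~Ghosh and M.~G. Bellemare. Representations for stable off-policy reinforcement learning. In \emph{ICML}, 2020. arXiv:2007.05520.

\bibitem{gowda} M.~S. Gowda and T.~Parthasarathy. Complementarity forms of theorems of Lyapunov and Stein, and related results. \emph{Linear Algebra and its Applications}, 320, 2000.

\bibitem{halmos} P.~R. Halmos. Quasitriangular operators. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 29, 1968.

\bibitem{kolter} J.~Z. Kolter. The fixed points of off-policy TD. In \emph{NIPS}, 2011.

\bibitem{lelan} C.~Le~Lan, S.~Tu, M.~Rowland, A.~Harutyunyan, R.~Agarwal, M.~G. Bellemare and W.~Dabney. Bootstrapped representations in reinforcement learning. In \emph{ICML}, 2023. arXiv:2306.10171.

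\bibitem{li} H.~Li, Y.~Xia and W.~Zhang. Finite sample analysis of LSTD with random projections and eligibility traces. In \emph{IJCAI}, 2018. arXiv:1805.10005.

\bibitem{manek} G.~Manek and J.~Z. Kolter. The pitfalls of regularization in off-policy TD learning. In \emph{NeurIPS}, 2022.

\bibitem{mou} W.~Mou, A.~Pananjady and M.~J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

\bibitem{pan} Y.~Pan, E.~Sadeqi Azer and M.~White. Effective sketching methods for value function approximation. In \emph{UAI}, 2017. arXiv:1708.01298.

\bibitem{parr} R.~Parr, L.~Li, G.~Taylor, C.~Painter-Wakefield and M.~L. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. In \emph{ICML}, 2008.

\bibitem{penzl} T.~Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems \& Control Letters}, 40, 2000.

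\bibitem{petrik} M.~Petrik. An analysis of Laplacian methods for value function approximation in MDPs. In \emph{IJCAI}, 2007.

\bibitem{scherrer} B.~Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In \emph{ICML}, 2010.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.

\bibitem{vanhasselt} H.~van Hasselt, S.~Madjiheurem, M.~Hessel, D.~Silver, A.~Barreto and D.~Borsa. Expected eligibility traces. In \emph{AAAI}, 2021.

\bibitem{yeadon} F.~J. Yeadon. Ergodic theorems for semifinite von Neumann algebras I. \emph{Journal of the London Mathematical Society}, 16, 1977.

\end{thebibliography}

\end{document}
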